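\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\top}
\newcommand{\I}{\mathbf{I}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bmtx}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf\Large A Short Proof of the Stability Condition for Funnel-Based Recovery Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Song, Welikala, Antsaklis and Lin on funnel-based recovery control. The theorem concerns discrete-time Lur'e error dynamics whose nonlinearity obeys a known Lipschitz bound. It states that a positive definite solution of a difference matrix inequality (DMI) yields a controller that is internally stabilizing and achieves a prescribed $L_2$-gain. We evaluate the DMI at one vector, built from the current and next states, and sum over time. No intermediate matrix inequality is formed, and no hypothesis is added. Then, we use the same one-step estimate to obtain an explicit exponential decay rate and, for bounded unknown dynamics, invariant funnels whose sizes satisfy a linear recursion. Finally, a scalar example shows that the funnel sizes cannot be chosen independently at different time steps.
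\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and motivations}

After a fault or an attack, a recovery controller should steer the plant back toward its nominal trajectory and certify how far the state can stray on the way. Song, Welikala, Antsaklis and Lin \cite{song} approach this task in two stages. First, a recurrent equilibrium network (REN) \cite{revay} learns the unknown dynamics. Secondly, a time-varying feedback gain is computed from a DMI with $6\times 6$ blocks. Their main result \cite[Thm.~2]{song} is that this DMI makes the tracking error dynamics of the learned model internally and $L_2$ stable. Their invariant funnels are derived from it.

The proof in \cite{song} retraces the way the DMI is designed. It expands a Lyapunov difference as a matrix, applies the S-procedure, takes three Schur complements, performs a congruence transformation, and changes variables. We are motivated by the observation that the theorem can be proved without any of these intermediate matrices.

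\subsection{Related work}

Funnels around nominal trajectories are a standard tool in robust motion planning \cite{majumdar}. The closest predecessor of \cite[Thm.~2]{song} is due to Kim, Elango and A\c{c}{\i}kme\c{s}e \cite[Thm.~1]{kim}, who treat disturbances of norm at most one. Chang, Shakeri and Mesbahi \cite{chang} recently considered output feedback. Both works also pass through the S-procedure, Schur complements and a congruence, following the methodology of \cite{boyd94}.

The ingredients of our proof are classical. Summing a dissipation inequality goes back to Willems \cite{willems}. Evaluating a matrix inequality along a trajectory is routine when the inequality is already in analysis form; see, e.g., \cite[Thm.~1]{vanscoy}. Multiplying an enlarged inequality by a factor that contains the dynamics, or by a vector that contains the next state, is familiar from slack-variable methods \cite{oliveira99,oliveira01}; see \cite[Thm.~1]{zakwan} for a recent instance. The second half of our test vector comes from the completion of squares that underlies the Schur complement lemma \cite[App.~A.5.5]{boyd04}. What we add is a choice of vector that applies these ideas to the synthesis inequality of \cite{song} as it stands. None of the cited results is invoked in our proofs.

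\subsection{Our approach and contributions}

The diagonal blocks of the DMI are the weights of a dissipation inequality. Its off-diagonal part, applied to a suitably scaled vector, is the closed-loop system. One evaluation of the quadratic form is therefore enough. Under the Lipschitz bound and the DMI of \cite{song}, our contributions are as follows:
\begin{enumerate}
\item Theorem~2 of \cite{song} is proved by one identity and one summation, on finite and infinite horizons and for every admissible decay parameter $\alpha\in(0,1]$ (Thm.~\ref{Th:main});
\item From the first time step on, and apart from the terminal state of a finite horizon, the unforced error is shown to decay exponentially with constants that depend only on $\alpha$ and the $L_2$-gain (Cor.~\ref{Cor:rate});
\item For bounded unknown dynamics, the funnel result \cite[Thm.~3]{song} is recovered for constant or nondecreasing funnel sizes (Thm.~\ref{Th:funnel}). It is shown to fail if the sizes at different times are left unrelated.
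\end{enumerate}

Section~\ref{sec:background} fixes the model and the stability notions. Section~\ref{sec:main} contains the results and their proofs, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, and $\I$ and $\0$ for identity and zero matrices. For a symmetric matrix $P$, the relations $P>0$ and $P\geq 0$ mean positive definiteness and semidefiniteness, and $\lambda_{\min}(P)$ is the least eigenvalue. The horizon $N$ is a positive integer, as in \cite{song}, or $N=\infty$. Time indices are always finite nonnegative integers.

\subsection{Problem Formulation}

Let $\eta_t\in\mathbb{R}^n$ be the deviation of the learned model from its nominal trajectory, and let $\hat\Delta_t\in\mathbb{R}^n$ be the learned unknown dynamics. With the feedback correction $K_t\eta_t\in\mathbb{R}^m$, the closed-loop system \cite[Eq.~(18)]{song} is
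\begin{equation}\label{Eq:system}
\begin{cases}
\eta_{t+1}=(A_t+B_tK_t)\eta_t+E\tilde p_t+\hat\Delta_t,\\
\tilde q_t=(C+DK_t)\eta_t+G\hat\Delta_t,\\
|\tilde p_t|\leq\gamma_{1t}|\tilde q_t|,
\end{cases}
\qquad 0\leq t<N,
\end{equation}
where the real matrices have compatible sizes, $\tilde p_t$ is the increment of the nonlinearity, and $\gamma_{1t}>0$ is its Lipschitz constant. A \emph{solution} is any sequence of signals satisfying all three lines of \eqref{Eq:system}. Thus, if the Lipschitz bound is only local, the results apply to the trajectories along which it holds. The signal $\hat\Delta$ is arbitrary, and no property of the REN is needed.

\begin{definition}\label{Def:stability}
The system \eqref{Eq:system} is \emph{$L_2$ stable with gain $\gamma_2$} if there is a constant $c$ such that every solution satisfies
\[
\sum_{t<T}|\eta_t|^2\leq c|\eta_0|^2+\gamma_2^2\sum_{t<T}|\hat\Delta_t|^2
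\qquad\text{for all }T\leq N.
\]
It is \emph{internally stable} if there is a constant $c$ such that every solution with $\hat\Delta\equiv\0$ satisfies $|\eta_t|\leq c|\eta_0|$ for all $t\leq N$ and, when $N=\infty$, also $\eta_t\to\0$.
\end{definition}

\section{Funnel-Based Recovery Control Analysis}\label{sec:main}

In this section, we first prove the stability theorem and then derive the decay rate and the funnels from it.

\subsection{Stability Analysis of the Closed-Loop System}

The following is \cite[Thm.~2]{song}, with the underlying estimates made explicit.

\begin{theorem}\label{Th:main}
Let $\gamma_2>0$ and $\alpha\in(0,1]$. Suppose that $P_t>0$ for $0\leq t\leq N$, and that $Y_t\in\mathbb{R}^{m\times n}$ and $\nu_t>0$ satisfy
\begin{equation}\label{Eq:DMI}
\left[\begin{array}{ccc|ccc}
\alpha P_t & \0 & \0 & (H_t^1)^\T & (H_t^2)^\T & P_t\\
\0 & \nu_t\I & \0 & \nu_tE^\T & \0 & \0\\
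\0 & \0 & \gamma_2\I & \I & G^\T & \0\\ \hline
H_t^1 & \nu_tE & \I & P_{t+1} & \0 & \0\\
H_t^2 & \0 & G & \0 & \nu_t\gamma_{1t}^{-2}\I & \0\\
P_t & \0 & \0 & \0 & \0 & \gamma_2\I
\end{array}\right]\geq 0
\end{equation}
for $0\leq t<N$, where $H_t^1:=A_tP_t+B_tY_t$ and $H_t^2:=CP_t+DY_t$. Then, with $K_t=Y_tP_t^{-1}$, the system \eqref{Eq:system} is internally stable and $L_2$ stable with gain $\gamma_2$. More precisely, with $V_t:=\eta_t^\T P_t^{-1}\eta_t$, every solution satisfies
\begin{align}
V_{t+1}+\gamma_2^{-1}|\eta_t|^2&\leq\alpha V_t+\gamma_2|\hat\Delta_t|^2, && t<N,\label{Eq:step}\\
\gamma_2V_T+\sum_{t<T}|\eta_t|^2&\leq\gamma_2V_0+\gamma_2^2\sum_{t<T}|\hat\Delta_t|^2, && T\leq N.\label{Eq:sum}
\end{align}
\end{theorem}

\begin{proof}
Fix $t<N$ and write the matrix in \eqref{Eq:DMI}, partitioned as shown, as
$\left[\begin{smallmatrix}X&Z^\T\\ Z&W\end{smallmatrix}\right]$.
Both $X$ and $W$ are block diagonal, and $W>0$. Since $Y_tP_t^{-1}=K_t$, the equations in \eqref{Eq:system} give
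\[
Zv=y,\qquad\text{where}\quad
v:=\bmtx{P_t^{-1}\eta_t\\ \nu_t^{-1}\tilde p_t\\ \hat\Delta_t},\quad
y:=\bmtx{\eta_{t+1}\\ \tilde q_t\\ \eta_t}.
\]
Hence,
\begin{align*}
0&\leq\bmtx{v\\ -W^{-1}y}^\T\bmtx{X&Z^\T\\ Z&W}\bmtx{v\\ -W^{-1}y}
=v^\T Xv-y^\T W^{-1}y\\
&=\big(\alpha V_t+\nu_t^{-1}|\tilde p_t|^2+\gamma_2|\hat\Delta_t|^2\big)
-\big(V_{t+1}+\nu_t^{-1}\gamma_{1t}^2|\tilde q_t|^2+\gamma_2^{-1}|\eta_t|^2\big).
\end{align*}
As $|\tilde p_t|\leq\gamma_{1t}|\tilde q_t|$, this implies \eqref{Eq:step}. Summing over $t<T$ and using $\alpha\leq 1$ gives \eqref{Eq:sum}, and thus the $L_2$-gain, because $V_0\leq|\eta_0|^2/\lambda_{\min}(P_0)$.

For $\hat\Delta\equiv\0$, \eqref{Eq:sum} gives $\sum_{t<N}|\eta_t|^2\leq\gamma_2V_0$. This bounds $\eta_t$ for $t<N$ and forces $\eta_t\to\0$ if $N=\infty$. If $N$ is finite, \eqref{Eq:sum} also gives $V_N\leq V_0$, which bounds $\eta_N$.
\end{proof}

\begin{remark}
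For $\hat\Delta\equiv\0$, \eqref{Eq:step} contains the estimate $V_{t+1}\leq\alpha V_t$ from which \cite{song} infers convergence. That estimate alone does not suffice when $\alpha=1$. Keeping the term $\gamma_2^{-1}|\eta_t|^2$ covers this case and makes a separate Lyapunov argument unnecessary.
\end{remark}

\begin{remark}
Def.~\ref{Def:stability} uses the standard energy gain, as does \cite[Rem.~4]{song}. The proof in \cite{song} paraphrases it as $|\eta_t|\leq\gamma_2|\hat\Delta_t|$, which cannot be read pointwise: the values $\eta_0=\0$, $\tilde p_0=\0$ and $\hat\Delta_1=\0$ give $\eta_1=\hat\Delta_0$.

On a finite horizon, the terminal state enters \eqref{Eq:sum} through $\gamma_2V_N$. It can be counted in the unweighted sum if $P_N\leq\gamma_2\I$, but not in general. For instance, take $n=N=\alpha=1$, all system matrices zero, $\gamma_2=P_0=1/2$ and $P_1=2$. Then \eqref{Eq:DMI} holds, while $\eta_1=\hat\Delta_0$.
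\end{remark}

The one-step estimate also bounds the matrices $P_t$, which leads to a uniform decay rate.

\begin{corollary}\label{Cor:rate}
Under the hypotheses of Thm.~\ref{Th:main}, we have $P_t\leq\alpha\gamma_2\I$ and $P_{t+1}\geq\gamma_2^{-1}\I$ for $0\leq t<N$. Moreover, every solution with $\hat\Delta\equiv\0$ satisfies
\[
|\eta_t|^2\leq\alpha\gamma_2^2\,(\alpha-\gamma_2^{-2})^{t-s}\,|\eta_s|^2,\qquad 1\leq s\leq t<N.
\]
\end{corollary}

\begin{proof}
The derivation of \eqref{Eq:step} is valid for arbitrary $\eta_t$ and $\hat\Delta_t$ with $\tilde p_t=\0$. Taking $\hat\Delta_t=\0$ gives $\gamma_2^{-1}\I\leq\alpha P_t^{-1}$, and taking $\eta_t=\0$ gives $P_{t+1}^{-1}\leq\gamma_2\I$. These are the two matrix bounds.

For $1\leq t<N$, they imply $\alpha-\gamma_2^{-2}\geq0$ and $\gamma_2^{-1}V_t\leq|\eta_t|^2\leq\alpha\gamma_2V_t$. Along an unforced solution, \eqref{Eq:step} therefore gives $V_{t+1}\leq(\alpha-\gamma_2^{-2})V_t$. Iterating from $s$ to $t$ proves the claim.
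\end{proof}

\subsection{Invariant Funnel Synthesis}

Assume now that $|\hat\Delta_t|\leq\delta$ for all $t$. For $r_t>0$, consider the ellipsoids
\[
\mathcal{E}_t:=\{\eta\in\mathbb{R}^n\ |\ \eta^\T P_t^{-1}\eta\leq r_t^{-1}\}.
\]
They form an \emph{invariant funnel} if $\eta_t\in\mathcal{E}_t$ implies $\eta_{t+1}\in\mathcal{E}_{t+1}$ for every such solution and every $t<N$. Put $k_t:=1-\lambda_{\min}(P_t)/\gamma_2$ and $k_{\max}:=\sup_tk_t$. Under \eqref{Eq:DMI}, Cor.~\ref{Cor:rate} shows that $k_{\max}<1$. The rule proposed in \cite[Thm.~3]{song} for the funnel sizes $r_t^{-1}$ is
\begin{equation}\label{Eq:rule}
r_t^{-1}\geq
\begin{cases}
\gamma_2\delta^2, & k_t\leq0,\\
\gamma_2\delta^2/(1-k_{\max}), & k_t\in(0,1).
\end{cases}
\end{equation}

\begin{theorem}\label{Th:funnel}
Assume the hypotheses of Thm.~\ref{Th:main} and $|\hat\Delta_t|\leq\delta$, and let $\kappa_t:=\alpha-\lambda_{\min}(P_t)/\gamma_2$. The ellipsoids $\mathcal{E}_t$ form an invariant funnel if
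\begin{equation}\label{Eq:recursion}
r_{t+1}^{-1}\geq\kappa_tr_t^{-1}+\gamma_2\delta^2,\qquad 0\leq t<N.
\end{equation}
In particular, they do so if $r_t^{-1}$ is nondecreasing and satisfies \eqref{Eq:rule}.
\end{theorem}

\begin{proof}
Since $|\eta_t|^2\geq\lambda_{\min}(P_t)V_t$, \eqref{Eq:step} gives $V_{t+1}\leq\kappa_tV_t+\gamma_2\delta^2$. By Cor.~\ref{Cor:rate}, $\kappa_t\geq0$, so \eqref{Eq:recursion} implies invariance.

Both lines of \eqref{Eq:rule} imply $\gamma_2\delta^2\leq(1-k_t)r_t^{-1}$, and $\kappa_t\leq k_t$. For nondecreasing sizes, we thus have $\kappa_tr_t^{-1}+\gamma_2\delta^2\leq r_t^{-1}\leq r_{t+1}^{-1}$, which is \eqref{Eq:recursion}.
\end{proof}

\begin{remark}
The statement of \cite[Thm.~3]{song} imposes no relation between consecutive sizes, although its proof follows a constant level of $V_t$. Thm.~\ref{Th:funnel} includes constant levels, and \eqref{Eq:recursion} also permits shrinking funnels. The next section shows that \eqref{Eq:rule} alone is not sufficient. This does not affect Thm.~\ref{Th:main}.
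\end{remark}

\section{Numerical Example}\label{sec:example}

In this section, we show that consecutive funnel sizes must be linked. Consider the scalar system
\[
\eta_{t+1}=\tfrac12\eta_t+\hat\Delta_t,
\]
that is, \eqref{Eq:system} with $A_t=1/2$ and $B_t=C=D=E=G=0$. Choose $\alpha=P_t=\nu_t=\gamma_{1t}=1$, $Y_t=0$ and $\gamma_2=4$. The quadratic form of the matrix in \eqref{Eq:DMI} at $z\in\mathbb{R}^6$ equals
\[
z_2^2+z_5^2+\big(\tfrac12z_1+2z_6\big)^2+\big(2z_3+\tfrac12z_4\big)^2+\tfrac12(z_1+z_4)^2+\tfrac14(z_1^2+z_4^2),
\]
so the DMI holds. The state and input constraints that \cite[Thm.~3]{song} also assumes are met when the constraint sets are sufficiently wide.

With $\delta=1$, we have $k_t=\kappa_t=3/4$, and \eqref{Eq:rule} reads $r_t^{-1}\geq16$. It therefore allows $r_0^{-1}=100$ and $r_t^{-1}=16$ for $t\geq1$. Under the constant signal $\hat\Delta\equiv1$, however, the state $\eta_0=10\in\mathcal{E}_0$ moves to $\eta_1=6$, and $V_1=36>16$. The recursion \eqref{Eq:recursion} excludes this choice, as it requires $r_1^{-1}\geq79$.

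\section{Conclusion}\label{sec:conclusion}

In this paper, we proved the stability theorem of \cite{song}, under its original hypotheses, by evaluating the DMI at a single vector and summing. The resulting one-step estimate also gave an explicit decay rate and, for bounded unknown dynamics, invariant funnels with recursively linked sizes. As in \cite{song}, these guarantees concern the learned model. Transferring them to the physical plant would require a bound on the learning error.

\end{document}
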